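\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\qed{\ \hfill$\square$\par\smallskip}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\bF{{\mathbf{F}}}
\def\Prob{\mathrm{Prob}}
\def\Risk{\mathrm{Risk}}
\def\mR{{\mathfrak{R}}}
\def\cB{{\cal B}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}
\def\wh#1{\widehat{#1}}
\def\wt#1{\widetilde{#1}}
\def\ov#1{\overline{#1}}

\begin{document}
\title{On the price of co-ellitopic nuisance in robust signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
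\maketitle

\begin{abstract}
A linear image of a signal $x_*$ from an ellitope is to be recovered from the observation $\omega=Ax_*+N\nu_*+\xi\in\bR^m$, where $\xi$ is Gaussian noise and the contamination $N\nu_*$ runs through the polar of an ellitope. When the contamination runs through an ellitope instead, a polyhedral estimate with $m$ contrasts is known to be nearly minimax. We determine what becomes of this property in the {\em co-ellitopic} case. There always is a polyhedral estimate with polynomially many contrasts whose risk is, up to logarithms, within the factor $m^{1/6}$ of the minimax risk. The exponent $1/6$ is sharp, and not only for polyhedral estimates. It cannot be improved by any procedure which, after unlimited preprocessing, keeps polynomially many bits about the nuisance set and makes polynomially many calls to its linear maximization oracle. For the risk bound of polyhedral estimates, a polynomial loss occurs already when the nuisance set is an $\ell_1$-ball.
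\end{abstract}

\section{Situation and goals}
\subsection{Introduction}
Suppose that an unknown signal $x_*\in\cX\subset\bR^p$ is seen through
\begin{equation}\label{obs}
\omega=Ax_*+N\nu_*+\xi\in\bR^m,
\end{equation}
where $\xi$ is random noise and the nuisance $\nu_*$ is selected by an adversary in a known set $\cN\subset\bR^n$. A {\em polyhedral estimate} of $Bx_*$ is given by a contrast matrix $G$. It returns $\wh w_G(\omega)=B\wh x$, where $(\wh x,\wh\nu)$ solves
\begin{equation}\label{poly}
\min_{x\in\cX,\,\nu\in\cN}\|G^T(Ax+N\nu-\omega)\|_\infty .
\end{equation}
If $\cX$, $\cN$ and the polar of the unit ball of the loss are ellitopes, a suitable $m\times m$ matrix $G$ makes this estimate minimax optimal up to logarithmic factors \cite{JNpoly,PUP}.

Bekri, Juditsky and Nemirovski \cite{BJN} treat a second, {\em co-ellitopic}, case, where $N\cN$ is the polar of an ellitope. It covers contamination bounded in $\ell_r$-norm with $1\le r\le2$. They show how to minimize over $G$, up to a logarithmic factor, a semidefinite upper bound on the risk. The outcome is not compared with the minimax risk, and it could be far from it for two different reasons: the design may overlook good contrasts, or there may be no good contrasts to find. Our subject is the second possibility.
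\begin{quote}
{\em Suppose that designing the estimate costs nothing, and only running it has to be cheap. How close to the minimax risk can one get under co-ellitopic nuisance?}
\end{quote}
The answer is ``within the factor $m^{1/6}$,'' up to logarithms.
\begin{enumerate}
\item For arbitrary $A,B,N$ there exists a contrast matrix of polynomial size which attains this factor (Theorem \ref{thm:up}).
\item An estimate of any kind which keeps $e^k$ precomputed bits about $\cN$ and maximizes $e^k$ linear forms over $\cN$ loses, in the worst case, a factor of order at least $(m/k)^{1/6}/\ln m$ (Theorem \ref{thm:low}). Thus polyhedral estimates have the best exponent among all estimates with polynomial resources. No complexity assumption is involved.
\item There is an explicit problem with $\cN$ an $\ell_1$-ball in which the basic risk bound of every polyhedral estimate with $m^{o(\ln m)}$ contrasts is at least $m^{1/12-o(1)}$ times the minimax risk (Proposition \ref{pro:l1}).
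\end{enumerate}
The first result is one of existence, and we do not claim that the contrasts can be found efficiently. The second concerns access to $\cN$ through an oracle. For $\ell_1$-balls our bounds leave the exponent between $1/12$ and $1/6$.

Near-minimax estimates beyond ellitopes are known under additional structure. This includes recovery of a single linear form \cite{Don}, spectratopes \cite{JNlin}, prediction loss on $\ell_1$-hulls \cite{Zh13,Zh26}, and direct observation of a signal from certain type-2 bodies or balls of symmetric norms \cite{Ne25,Ne26}. None of these covers (\ref{obs}) with general matrices. The absence of near-optimality guarantees for sets of $\ell_1$ type and general matrices is pointed out in \cite[Section 1]{JNdes}. The designs proposed there and in \cite{JNsp} optimize computable upper bounds on the risk. The only previous comparison with the minimax risk that we know of in the present generality is the evident factor $\sqrt{m\ln m}$ given by $G=I_m$.

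Several of our tools are borrowed. The upper bound uses the fact that a coordinate of a bounded lifting cannot correlate strongly with a random vector having light marginals. This is in the spirit of Gordon and Lewis \cite{GL} and of Fawzi's bound on the Gaussian width of polyhedral relaxations \cite{Faw}. The block decomposition in Section \ref{sec:mm} adapts the analysis of expander-based sparse recovery in \cite{BGIKS}. Precomputed information is eliminated in Section \ref{sec:tog} by the multi-instance argument from the theory of time-space tradeoffs, see \cite{CGLQ} and references therein.

\paragraph{Organization of the paper.} The rest of this section fixes the setting. The upper and the lower bound are proved in Sections \ref{sec:up} and \ref{sec:low}, and Section \ref{sec:l1} deals with the $\ell_1$-ball. An estimate used in the last two sections is described in the appendix.

\subsection{The problem}
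In (\ref{obs}), $m\ge2$, the sets $\cX$ and $\cN$ are convex, compact and symmetric w.r.t.\ the origin, and $\xi$ is standard Gaussian.\footnote{Other noise levels are absorbed by scaling $A$ and $N$.} Given $B\in\bR^{q\times p}$ and a norm $\|\cdot\|$ on $\bR^q$, we put for a (possibly randomized) estimate $\wh w$
\[
\Risk_\epsilon[\wh w]=\inf\big\{r:\ \Prob\{\|\wh w(\omega)-Bx_*\|>r\}\le\epsilon\ \ \forall (x_*\in\cX,\,\nu_*\in\cN)\big\},
\qquad r_*=\inf_{\wh w}\Risk_{1/8}[\wh w].
\]
For $\epsilon\le1/8$, the minimax $\epsilon$-risk is at least $r_*$. For such $\epsilon$, call $G=[g_1,...,g_I]$ {\em $\epsilon$-admissible} if
\[
\sum_i2\exp\{-1/(2\|g_i\|_2^2)\}\le\epsilon .
\]
Every $G$ can be made admissible by scaling, which does not affect (\ref{poly}). Admissibility implies that $\|g_i\|_2\le1$ and that $\|G^T\xi\|_\infty\le1$ with probability at least $1-\epsilon$. This gives the basic bound (cf.\ \cite[Proposition 5.1]{PUP})
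\begin{equation}\label{mR}
\Risk_\epsilon[\wh w_G]\le2\mR[G],\qquad
\mR[G]:=\max_{x\in\cX,\,\nu\in\cN}\big\{\|Bx\|:\ \|G^T(Ax+N\nu)\|_\infty\le1\big\},
\end{equation}
which remains valid for sub-Gaussian noise with parameters $(0,I_m)$.

\subsection{Ellitopes and unconditional liftings}
A {\em basic ellitope} of ellitopic dimension $K$ is a set
\begin{equation}\label{ell}
\{x\in\bR^p:\ \exists t\in\cT:\ x^TT_kx\le t_k,\ k\le K\}.
\end{equation}
Here $T_k\succeq0$, $\sum_kT_k\succ0$, and $\cT\subset\bR^K_+$ is convex, compact, has interior points, and contains every $t'$ such that $0\le t'\le t$ for some $t\in\cT$.

\paragraph{Main assumption.} As in the co-ellitopic case of \cite{BJN},
\begin{itemize}
\item $\cX$ is the basic ellitope (\ref{ell});
\item the polar of $N\cN$ is a basic ellitope, with data $R_1,...,R_J$ and $\cR$;
\item the unit ball $\cB_*$ of the norm $\|\cdot\|_*$ conjugate to $\|\cdot\|$ is a basic ellitope, with data $S_1,...,S_L$ and $\cS$.
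\end{itemize}
Call a convex body {\em unconditional} if it is invariant under sign changes of the coordinates. The set (\ref{ell}) is the inverse image of the unconditional body
$\cU_1=\{[u_1;...;u_K]:[\|u_1\|_2^2;...;\|u_K\|_2^2]\in\cT\}$
under the embedding $E:x\mapsto[T_1^{1/2}x;...;T_K^{1/2}x]$. Its polar is the image under $E^T$ of the polar of $\cU_1$, which is unconditional as well. Taking a direct product, we get an unconditional body $\cU\subset\bR^d$ with
\[
d=pK+mJ,
\]
a linear subspace $V\subset\bR^d$, and linear maps $\ov A,\ov B$ on $V$ such that
\begin{equation}\label{lift}
\{(Ax+N\nu,\,Bx):\ x\in\cX,\ \nu\in\cN\}=\{(\ov Av,\,\ov Bv):\ v\in\cU\cap V\}.
\end{equation}
Section \ref{sec:up} uses nothing about $\cX$ and $\cN$ except (\ref{lift}). Such liftings are preserved by intersections, sums and linear images, with dimensions adding up. Hence the upper bound also applies to the intersections of ellitopes and polytopes studied in \cite{JNdes}.

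\paragraph{Notation.} $C$ and $c$ are positive absolute constants which may change from line to line, $\|\cdot\|_{2,2}$ is the spectral norm, and $\|\cdot\|_\cU$ is the norm with unit ball $\cU$. Squares, square roots and absolute values of vectors are taken entrywise. Note that $|u|\le|u'|$ implies $\|u\|_\cU\le\|u'\|_\cU$.

\section{Contrast matrices of polynomial size}\label{sec:up}
\subsection{Bounding the minimax risk from below}
We start with a convenient form of the usual lower bound by Gaussian priors (cf.\ \cite{JNlin}).
\begin{lemma}\label{lem:gauss}
For every finite collection of vectors $w_j\in V$,
\begin{equation}\label{star}
\sum_j\|\ov Bw_j\|^2\le C\ln(2L)\,r_*^2\Big[\ln(2d)\,\Big\|\Big(\sum_jw_j^2\Big)^{1/2}\Big\|_\cU^2+\Big\|\sum_j[\ov Aw_j][\ov Aw_j]^T\Big\|_{2,2}\Big].
\end{equation}
\end{lemma}
{\bf Proof.} Let $W\ne0$ be the matrix with columns $w_j$, and let $\zeta$ be a standard Gaussian vector independent of $\xi$.

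{\bf 1$^o$.} We claim that
\begin{equation}\label{g1}
\big(\bE\|\ov BW\zeta\|^2\big)^{1/2}\le Cr_*\big[\bE\|W\zeta\|_\cU+\|\ov AW\|_{2,2}\big].
\end{equation}
By homogeneity, let the bracket be $1/32$, so that $\Prob\{W\zeta\notin\cU\}\le1/32$. Put $\omega=\ov AW\zeta+\xi$. By (\ref{lift}), for every $r>r_*$ there is an estimate with $\Prob\{\|\wh w(\omega)-\ov BW\zeta\|>r\}\le5/32$. If $\zeta'$ is a conditionally independent copy of $\zeta$ given $\omega$, it follows that $\|\ov BW(\zeta-\zeta')\|\le2r$ with probability at least $11/16$. The vector $\zeta-\zeta'$ is centered Gaussian with covariance $2(I+[\ov AW]^T[\ov AW])^{-1}\succeq I$. The $L_2$-norm of a seminorm of a centered Gaussian vector is monotone in the covariance, and is at most $C$ times the median \cite[Section 3.1]{LT}. This proves (\ref{g1}).

{\bf 2$^o$.} The entries of $W\zeta$ are Gaussian, with the vector of standard deviations $\sigma=(\sum_jw_j^2)^{1/2}$. Thus $|W\zeta|\le\chi\sigma$, where $\chi$ is the largest magnitude of at most $d$ standard Gaussian variables. Hence $\bE\|W\zeta\|_\cU\le\sqrt{2\ln(2d)}\,\|\sigma\|_\cU$.

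{\bf 3$^o$.} It remains to verify that $\sum_j\|\ov Bw_j\|^2\le C\ln(2L)\,\bE\|\ov BW\zeta\|^2$. We may assume that the sum is 1. Select $y_j\in\cB_*$ with $y_j^T\ov Bw_j=\|\ov Bw_j\|$, and set $Y=\sum_j\zeta_j\|\ov Bw_j\|y_j$. The numbers $s_\ell=\bE\{Y^TS_\ell Y\}$ form a point of $\cS$, because $\cS$ is convex and monotone. Therefore $\|Y\|_*^2\le\max_{\ell:s_\ell>0}Y^TS_\ell Y/s_\ell$ almost surely. Each ratio is a convex combination of squares of standard Gaussian variables, so that $\bE\exp\{Y^TS_\ell Y/(4s_\ell)\}\le\sqrt2$ and $\bE\|Y\|_*^2\le4\ln(2L)$. Now apply the Cauchy inequality to $1=\bE\{Y^T\ov BW\zeta\}\le\bE\{\|Y\|_*\|\ov BW\zeta\|\}$. \qed

\subsection{Signals which escape all contrasts}
The key step is to show that a random signal which is seldom detected by any single contrast cannot always be large. We split the signal into its linear regression on the principal components of its image under $\ov A$ and a residual. Lemma \ref{lem:gauss} is applied to the distribution of the first part and to a small sample of the second.

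We use the matrix Chernoff bound \cite[Theorem 5.1.1]{Tr}: if $X_j$ are independent random $r\times r$ matrices with $0\preceq X_j\preceq\beta I_r$ and $\sum_j\bE X_j\preceq I_r$, then
\begin{equation}\label{chern}
\bE\Big\|\sum_jX_j\Big\|_{2,2}\le2+\beta\ln r .
\end{equation}

\begin{proposition}\label{pro:key}
Let $\delta=1/(8md)$, let $v$ be uniformly distributed on a nonempty finite set $\cF\subset\cU\cap V$, and let $a=\ov Av$. Assume that $\|a\|_2^2\le m$ on $\cF$ and that
\begin{equation}\label{esc}
\Prob\{|g^Ta|>\|g\|_2\}\le\delta\quad\forall g\in\bR^m .
\end{equation}
Then, for an absolute constant $C_0$,
\[
\min_{v\in\cF}\|\ov Bv\|\le R:=C_0\,m^{1/6}\ln(md)\sqrt{\ln(2L)}\;r_* .
\]
\end{proposition}
{\bf Proof. 1$^o$.} By (\ref{esc}), $\Sigma:=\bE\{aa^T\}\preceq(1+\delta m)I_m\preceq2I_m$. Let $\gamma_i=\max_{u\in\cU}|u_i|$ and $f_i=\bE\{v_ia\}$, $i\le d$. For a unit vector $g$, split the expectation $g^Tf_i$ according to whether $|g^Ta|\le1$. This gives
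\[
\|f_i\|_2\le\pi_i:=\bE|v_i|+\delta\sqrt m\,\gamma_i .
\]
Since $\cU$ is unconditional, it contains $\bE|v|$, as well as $\gamma_i$ times the $i$-th basic orth. Therefore
$\|\pi\|_\cU\le1+\delta\sqrt m\,d\le2$.

{\bf 2$^o$.} Set $t=\lceil m^{1/3}\rceil$. Let $P$ be the spectral projector of $\Sigma$ corresponding to the eigenvalues $\ge1/t$, and let $\Sigma^\dagger$ be the pseudoinverse of $P\Sigma$, so that $\|\Sigma^\dagger\|_{2,2}\le t$. Put
\[
v'=\bE\{va^T\}\Sigma^\dagger a,\qquad v''=v-v'.
\]
Both vectors belong to $V$. We have $\ov Av'=Pa$ and $a'':=\ov Av''=(I_m-P)a$. As $v'_i=f_i^T\Sigma^\dagger a$, we get
\begin{equation}\label{three}
\bE(v'_i)^2=f_i^T\Sigma^\dagger f_i\le t\pi_i^2,\qquad
\Prob\{|v'_i|>t\pi_i\}\le\delta,\qquad
\bE\{a''[a'']^T\}\preceq t^{-1}I_m ,
\end{equation}
the second relation being (\ref{esc}) with $g=\Sigma^\dagger f_i$. Apply (\ref{star}) to the vectors $v'/\sqrt{|\cF|}$, $v\in\cF$:
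\begin{equation}\label{part1}
\bE\|\ov Bv'\|^2\le C\ln(2L)\,r_*^2\,[4t\ln(2d)+2].
\end{equation}

{\bf 3$^o$.} Let $\cE$ be the event $\{|v'|\le t\pi,\ \|a''\|_2^2\le8m/t\}$. By (\ref{three}) and the Markov inequality, its probability is at least $1-d\delta-1/8\ge3/4$. Take independent copies $v_{(1)},...,v_{(t)}$ of $v$. Let $\mathbf 1_j$ be the indicator of $\cE$ for the $j$-th copy, and put $w_j=\mathbf 1_jv''_{(j)}$. Then
\[
\Big(\sum_jw_j^2\Big)^{1/2}\le\sum_j|v_{(j)}|+t\sqrt\chi\,\pi,\qquad
\chi:=\max_{i\le d}\sum_j\mathbf 1_j\frac{[v'_{(j)}]_i^2}{t^2\pi_i^2},
\]
so the $\|\cdot\|_\cU$-norm of the left-hand side is at most $t+2t\sqrt\chi$. In view of (\ref{three}), we can apply (\ref{chern}) to $d\times d$ diagonal matrices with $\beta=1$, and to $m\times m$ matrices with $\beta=8m/t\le8t^2$. We obtain
\[
\bE\chi\le2+\ln d,\qquad \bE\Big\|\sum_j[\ov Aw_j][\ov Aw_j]^T\Big\|_{2,2}\le2+8t^2\ln m .
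\]
Taking expectations in (\ref{star}) now yields
\[
t\,\bE\{\mathbf 1_\cE\|\ov Bv''\|^2\}\le C\ln(2L)\ln^2(md)\,t^2r_*^2 .
\]
Together with (\ref{part1}), this gives $\bE\{\mathbf 1_\cE\|\ov Bv\|^2\}\le C\ln(2L)\ln^2(md)\,t\,r_*^2$. Since $\Prob(\cE)\ge3/4$, the claim follows. \qed

\subsection{Synthesis of the contrast matrix}
\begin{theorem}\label{thm:up}
Under the main assumption, for every $\epsilon\in(0,1/8]$ there is an $\epsilon$-admissible matrix $G$ with at most $Cm^2d\ln m$ columns such that
\[
\Risk_\epsilon[\wh w_G]\le2\mR[G]\le C\,m^{1/6}\ln(md)\sqrt{\ln(2L)\ln(md/\epsilon)}\;r_* .
\]
\end{theorem}
{\bf Proof.} Let $\cF_0=\{v\in\cU\cap V:\|\ov Av\|_2^2\le m,\ \|\ov Bv\|>R\}$. Let $\cF\subset\cF_0$ be a maximal set of points whose images under $\ov A$ are at pairwise distances greater than $1/2$. By comparison of volumes, $|\cF|\le(1+4\sqrt m)^m$.

By Proposition \ref{pro:key}, condition (\ref{esc}) fails for every nonempty subset of $\cF$. So for each such subset there is a unit vector $g$ with $|g^T\ov Av|>1$ on more than a fraction $\delta$ of it. Starting with $\cF$, select such a $g$, delete the points it detects, and repeat. No points are left after at most $1+\delta^{-1}m\ln(1+4\sqrt m)$ steps. Add the $m$ basic orths to the selected vectors, and denote the resulting list by $\bar g_1,...,\bar g_I$. We have $I\le Cm^2d\ln m$.

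Let $v\in\cU\cap V$ satisfy $|\bar g_i^T\ov Av|\le1/2$ for all $i$. Then $\|\ov Av\|_2^2\le m$. If $v$ were in $\cF_0$, then $\ov Av$ would be within $1/2$ of the image of a point of $\cF$, whence $|\bar g_i^T\ov Av|>1/2$ for some $i$. Thus $\|\ov Bv\|\le R$. Finally, put $\varkappa=\sqrt{2\ln(2I/\epsilon)}$ and $G=\varkappa^{-1}[\bar g_1,...,\bar g_I]$. This matrix is $\epsilon$-admissible. If $v\in\cU\cap V$ and $\|G^T\ov Av\|_\infty\le1$, the above applies to $v/(2\varkappa)$. Hence $\mR[G]\le2\varkappa R$. \qed

\section{Estimates with bounded resources}\label{sec:low}
\subsection{The model}
A {\em family} is a finite collection of estimation problems which share $A,B,N,\cX,\|\cdot\|$ and differ in $\cN$. Each $\cN$ comes with an {\em oracle} which, given $y\in\bR^n$, returns a maximizer of $y^T\nu$ over $\nu\in\cN$. For a positive integer $M$, an {\em $M$-scheme} for the family has two stages.
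\begin{itemize}
\item {\em Design} assigns a string of $M$ bits to every problem of the family, in an arbitrary way.
\item {\em Recovery} is a Borel, possibly randomized, procedure which is the same for the whole family. It receives the string and $\omega$, makes at most $M$ adaptive calls to the oracle, and outputs an estimate.
\end{itemize}
All other computation is free. Polyhedral estimates fit this model.

\begin{proposition}\label{pro:scheme}
Let $\|Ax+N\nu\|_2\le m^2$ on $\cX\times\cN$ for all problems of a family. For each problem, let a $\frac18$-admissible matrix $G$ with at most $I$ columns be selected. Then there is an $M$-scheme with $M\le Cm^4I$ whose $\frac18$-risk on each problem is at most $6\mR[G]$.
\end{proposition}
{\bf Proof.} Round the entries of $G$ towards zero to multiples of $m^{-3}$. The resulting matrix $\wt G$ is admissible, occupies $CmI\ln m$ bits, and satisfies $\mR[\wt G]\le2\mR[G]$. Given $\omega$, consider the closed convex set
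\[
\cP=\{\eta:\ \exists x\in\cX:\ \|\wt G^T(Ax+\eta-\omega)\|_\infty\le1\}.
\]
With probability at least $7/8$ we have $\|\wt G^T\xi\|_\infty\le1$, so that $N\nu_*\in\cP$. Minimize $\frac12\mathrm{dist}^2(\eta,\cP)$ over $\eta\in N\cN$ by the conditional gradient method. The gradient is 1-Lipschitz and the diameter of the domain is at most $2m^2$, so after $j$ oracle calls the inaccuracy is at most $8m^4/j$ \cite{Jag}. Thus $16m^4$ calls give $\wh\nu\in\cN$ with $\mathrm{dist}(N\wh\nu,\cP)\le1$. We can then select $\wh x\in\cX$ with $\|\wt G^T(A\wh x+N\wh\nu-\omega)\|_\infty\le2$, and $\|B\wh x-Bx_*\|\le3\mR[\wt G]$. \qed

\begin{theorem}\label{thm:low}
There is an absolute constant $c_0>0$ such that the following holds for all integers $m\ge2$ and $1\le k\le c_0m/\ln^6m$. There exist $\rho\ge1$ and a family of problems satisfying the main assumption, with $\cX$ a Euclidean ball of dimension $p\le m$, $B=I_p$, $\|\cdot\|=\|\cdot\|_2$, $J\le m^7$, and $\|Ax+N\nu\|_2\le m^2$ on $\cX\times\cN$, such that
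\begin{itemize}
\item[\rm(i)] every problem of the family has $r_*\le C\rho\sqrt{\ln m}$;
\item[\rm(ii)] every $M$-scheme with $M\le e^k$ has $\frac18$-risk at least $c\,(m/k)^{1/6}\rho/\sqrt{\ln m}$ on some problem of the family.
\end{itemize}
\end{theorem}
The proof occupies the rest of this section. The nuisance set will be built on many random copies of an expander inside a larger graph. Accurate observations force the uncertain part of the nuisance to be nearly constant on each copy, and this makes the minimax risk small. To benefit from it, however, one has to know the copies, and there are too many of them to store.

\subsection{Construction}
Taking $c_0$ small, we may assume that $m$ and $m/k$ are large. Let $h=\lfloor m/3\rfloor$, let $s$ be the largest multiple of 3 not exceeding $h^{2/3}k^{1/3}$, and put
\[
\rho=(sk)^{1/4},\qquad t=\lceil\sqrt{s/k}\,\rceil,\qquad b=s^3,\qquad n=sb^2,\qquad D=\lfloor e^{3k}\rfloor,\qquad\Lambda=10^4 .
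\]
Then $k\le s\le h$, $m\le n\le m^7$, and
\begin{equation}\label{par}
s/\sqrt h\le\rho,\qquad\sqrt{s/t}\le\rho,\qquad tk\le2\rho^2,\qquad\sqrt s\ge c\,(m/k)^{1/6}\rho .
\end{equation}

\paragraph{A. The graph.} By \cite{MSS}, there is a 3-regular bipartite multigraph $\Gamma$ with $s$ edges whose second adjacency eigenvalue is at most $2\sqrt2$. It is a union of three perfect matchings. For a function $f$ on the edges, let $\bar f_i$ be its average over the edges incident to vertex $i$, and let
\[
Q(f)=\sum_i\sum_{e\ni i}(f_e-\bar f_i)^2=2\|f\|_2^2-\tfrac13\sum_i\Big(\sum_{e\ni i}f_e\Big)^2 .
\]
The squared second singular value of the incidence matrix is at most $3+2\sqrt2$. Hence
\begin{equation}\label{poin}
Q(f)\le2\|f\|_2^2\ \ \hbox{for all $f$},\qquad Q(f)\ge\tfrac1{18}\|f\|_2^2\ \ \hbox{when }\sum_ef_e=0 .
\end{equation}

Let $\Gamma^+$ be obtained by replacing each vertex $i$ with $b$ vertices $(i,\alpha)$, $\alpha\le b$, and each edge $e=ij$ with $b^2$ edges joining all $(i,\alpha)$ to all $(j,\alpha')$. We say that these edges lie {\em above} $e$. The coordinates of $\bR^n$ are indexed by the edges of $\Gamma^+$. A {\em labeling} $z$ assigns $z(i)\in\{1,...,b\}$ to every vertex $i$ of $\Gamma$. The vertices $(i,z(i))$ span a copy $\Gamma_z$ of $\Gamma$, and $v_z\in\bR^n$ denotes the indicator of its $s$ edges.

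For $u\in\bR^n$ and $e\ni i$, let $\mu_{i\alpha e}(u)$ be the sum of $u$ over the edges above $e$ which are incident to $(i,\alpha)$. Put
\[
[Hu]_{i\alpha e}=\mu_{i\alpha e}(u)-\tfrac13\sum_{e'\ni i}\mu_{i\alpha e'}(u),
\]
and pad this vector with zeros to dimension $n$. Clearly,
\[
Hv_z=0,\qquad\|Hu\|_1\le4\|u\|_1,\qquad\|Hu\|_2\le\sqrt{2b}\,\|u\|_2 .
\]
If $u$ is supported on $\Gamma_z$, then $\|Hu\|_2^2=Q(u)$. Vectors supported on vertex-disjoint subgraphs of $\Gamma^+$ have disjointly supported images under $H$.

\paragraph{B. Codes.} A {\em code} is a list $Z=(z_1,...,z_D)$ of labelings. Given a sequence of distinct indices $j_1,...,j_l$, call the vertex $(i,z_{j_r}(i))$ of the $r$-th copy {\em repeated} if it belongs to an earlier copy. The code is {\em good} if in every such sequence with $l\le t$ the numbers of repeated vertices of the copies sum up to at most $kl$.

Let the $z_j$ be independent and uniform. A given sequence violates the requirement with probability at most $(ls)^{kl}(l/b)^{kl}\le(4/s)^{kl}$. Since $\sum_{l\ge1}(4e^3/s)^{kl}\le1/2$, {\em a random code is good with probability at least $1/2$.}

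\paragraph{C. Nuisance sets and oracles.} Let $\cN_Z$ be the convex hull of the balls
\[
\{u\hbox{ supported on }\Gamma_{z_j}:\ \|u\|_2\le\sqrt s\},\quad j\le D,
\]
and of the two {\em common} balls $\{u:\|u\|_1\le\sqrt{\Lambda sk}\}$ and $\{u:\|u\|_2\le\sqrt{\Lambda s}/b\}$. On $\cN_Z$ we have $\|u\|_1\le\sqrt\Lambda\,s$. The support function of $\cN_Z$ at $y$ is $\sqrt{s\,\phi_Z(y^2)}$, where for $w\ge0$
\[
\phi_Z(w)=\max\big[\theta(w),\ \max_jv_{z_j}^Tw\big],\qquad\theta(w)=\Lambda\max\big[k\|w\|_\infty,\ b^{-2}\|w\|_1\big].
\]
Call a labeling $z$ {\em visible} at $y$ if $v_z^Ty^2>\theta(y^2)$. If no $z_j$ is visible at $y$, the oracle returns a maximizer over the common balls which depends on $y$ only. Otherwise the first index $j$ maximizing $v_{z_j}^Ty^2$ is the {\em winner}, and the oracle returns the maximizer over the $j$-th ball.

\paragraph{D. Observations.} By \cite{BDDW}, there is $\Phi\in\bR^{h\times n}$ such that
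\begin{equation}\label{rip}
\tfrac34\|u\|_2\le\|\Phi u\|_2\le\tfrac54\|u\|_2
\end{equation}
for all $u$ with at most $r=\lfloor ch/\ln n\rfloor$ nonzero entries. For small $c_0$ we have $r\ge2s$. Splitting an arbitrary $u$ into groups of $r$ entries in decreasing order of magnitude, we get in the standard way
\begin{equation}\label{rip2}
\tfrac34\|u\|_2-\beta\|u\|_1\le\|\Phi u\|_2\le\tfrac54\|u\|_2+\beta\|u\|_1,\qquad\beta=2/\sqrt r\le C\sqrt{\ln (m)/h}.
\end{equation}
Our family consists of the problems with $\cN=\cN_Z$ for good $Z$, $\cX=\{x\in\bR^h:\|x\|_2\le2\sqrt s\}$, $B=I_h$, and
\begin{equation}\label{AN}
Ax+N\nu=\big[x;\ \sqrt m\,(x-\Phi\nu);\ \sqrt m\,\Phi H\nu\big],
\end{equation}
padded with zeros to dimension $m$. The norm of this vector is at most $Cs\sqrt m\le m^2/2$. In Section \ref{sec:tog} we perturb $N$ slightly to make its rank equal to $m$.

\subsection{The minimax risk is small}\label{sec:mm}
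\begin{lemma}\label{lem:mm}
For every good $Z$ there is an estimate with $\Risk_{0.1}\le C\bar\rho$, where $\bar\rho=\rho\sqrt{\ln m}$.
\end{lemma}
{\bf Proof. 1$^o$.} We apply Lemma \ref{lem:two} of the appendix. Every point of the set $\cD$ defined there is within distance 10 of $2\Phi u$ for some $u$ from
\[
\cD_0=\{u\in\cN_Z:\ \|\Phi Hu\|_2\le5\}.
\]
By (\ref{par}), $\beta s\le C\bar\rho$. So (\ref{rip2}) shows that $\|Hu\|_2\le C\bar\rho$ on $\cD_0$. It also shows that it suffices to split $\cD_0$ into $e^{C\bar\rho^2}$ parts of Euclidean diameter at most $C\bar\rho$.

{\bf 2$^o$.} Up to two summands from the common balls, $u\in\cN_Z$ equals $\sum_j\lambda_ju_j$, where $\lambda_j\ge0$, $\sum_j\lambda_j\le1$, $u_j$ is supported on $\Gamma_{z_j}$, and $\|u_j\|_2\le\sqrt s$. Arrange the indices in decreasing order of $\lambda_j$ and cut them into consecutive blocks of length $t$, the last one possibly shorter. Let $d_j$ be the number of repeated vertices of the $j$-th copy relative to its block. Discard from this copy the at most $3d_j$ edges incident to these vertices.

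Since $Z$ is good, the sum of $\sqrt{d_j}$ over the first $l$ indices of a block is at most $l\sqrt k$, for every $l$. Summation by parts gives $\sum_j\lambda_j\sqrt{d_j}\le\sqrt k$. The discarded entries of the vectors $\lambda_ju_j$ therefore have total $\ell_1$-norm at most $\sum_j\lambda_j\sqrt{3d_js}\le\sqrt3\rho^2$.

What remains of the copies in one block is vertex-disjoint. Hence the remaining part of the sum over a block has Euclidean norm at most $\sqrt s\,\|\lambda_{\rm block}\|_2$, and by (\ref{poin}) its image under $H$ is at most $\sqrt2$ times longer. For each block but the first, $\|\lambda_{\rm block}\|_2$ is at most $t^{-1/2}$ times the sum of $\lambda_j$ over the preceding block. Recalling (\ref{par}) and adding the summands from the common balls, we obtain
\[
u=u^0+u^1+u^2,\qquad u^0\in\cL,\quad\|u^0\|_2\le\sqrt s,\quad\|u^1\|_1\le C\rho^2,\quad\|u^2\|_2+\|Hu^2\|_2\le C\rho .
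\]
Here $\cL$ is the coordinate subspace given by the remaining edges of the first block. Let $\cL_1\subset\cL$ be spanned by the indicators of the remaining edge sets of the copies in this block, so that $\dim\cL_1\le t$. By disjointness and (\ref{poin}),
\begin{equation}\label{onL}
\|Hf\|_2\le\sqrt2\|f\|_2\ \hbox{ on }\cL,\qquad\|f\|_2\le\sqrt{18}\,\|Hf\|_2\ \hbox{ on }\cL\cap\cL_1^\perp .
\end{equation}

{\bf 3$^o$.} Fix such a decomposition for every $u\in\cD_0$, and classify $u$ by the following data.
\begin{itemize}
\item The ordered first block. There are at most $D^t\le e^{6\rho^2}$ options.
\item The projection of $u^0$ onto $\cL_1$, up to accuracy 1. There are at most $(C\sqrt s)^t$ options.
\item The vector $y=[u^1;Hu^1]$ with entries rounded towards zero to integers. There are at most $(4n+1)^{C\rho^2}$ options. The squared Euclidean norm of the rounding error is at most $\|y\|_1\le C\rho^2$.
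\end{itemize}
The number of classes is at most $e^{C\bar\rho^2}$. Let $\Delta=\Delta^0+\Delta^1+\Delta^2$ be the difference of two points of the same class. The vectors $\Delta^1,H\Delta^1,\Delta^2,H\Delta^2$ and $H\Delta$ all have Euclidean norm at most $C\bar\rho$, and hence so does $H\Delta^0$. The projection of $\Delta^0\in\cL$ onto $\cL_1$ has norm at most 2. By (\ref{onL}), $\|\Delta^0\|_2\le C\bar\rho$, and thus $\|\Delta\|_2\le C\bar\rho$. \qed

\subsection{An unknown copy stays hidden}
Let $\tau=(200\ln s)^{-1/2}$. When $(x_*,\nu_*)=\tau(\Phi v_z,v_z)$, the second and third blocks in (\ref{AN}) vanish, and only the first block of the observation depends on $z$.
\begin{lemma}\label{lem:hide}
Let $z$ be a uniformly distributed labeling and $\omega_1=\tau\Phi v_z+\xi_1$, with $\xi_1$ standard Gaussian and independent of $z$. For all Borel maps $y(\cdot)$ and $\wh x(\cdot)$,
\[
\Prob\{z\hbox{ is visible at }y(\omega_1)\}\le e^{-4k},\qquad
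\Prob\{\|\wh x(\omega_1)-\tau\Phi v_z\|_2\le\tau\sqrt s/4\}\le1/16 .
\]
\end{lemma}
{\bf Proof.} If $0\le f\le1$, $\ell>0$, and $\|\Delta\|_2^2\le\alpha\ell$ with $0<\alpha\le1$, then
\begin{equation}\label{shift}
\bE f(\xi_1+\Delta)\le e^\ell\,\bE f(\xi_1)+e^{-\ell/(8\alpha)}.
\end{equation}
Indeed, under the shifted distribution the log-likelihood ratio is Gaussian with mean $\|\Delta\|_2^2/2$ and variance $\|\Delta\|_2^2$, so it exceeds $\ell$ with probability at most $e^{-\ell/(8\alpha)}$.

{\bf 1$^o$.} Let $w(\cdot)=y(\cdot)^2$. Visibility is invariant under scaling, so we may assume that $\theta(w)=\Lambda k$ whenever $w\ne0$. Then $\|w\|_\infty\le1$, and the averages $\bar w_e$ of $w$ over the edges above $e$ satisfy $\sum_e\bar w_e\le k$. Write $w_{e,z}$ for the entry of $w$ at the edge of $\Gamma_z$ above $e$, and put $Y_e=w_{e,z}(\omega_1)\in[0,1]$. If $z$ is visible, the sum of $Y_e$ over one of the three perfect matchings exceeds $\Lambda k/3$.

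Fix a matching and a set $F$ of $k$ of its edges. Let $z'$ be obtained from $z$ by drawing anew the labels of the $2k$ endpoints of these edges, and let $\omega_1'=\tau\Phi v_{z'}+\xi_1$. We have $\|v_z-v_{z'}\|_2^2\le12k$, so (\ref{rip}) gives $\|\tau\Phi(v_z-v_{z'})\|_2^2\le k/(8\ln s)$. Apply (\ref{shift}) with $\ell=k$, conditionally on $z$ and $z'$:
\[
\bE\prod_{e\in F}Y_e\le e^k\,\bE\prod_{e\in F}w_{e,z}(\omega_1')+s^{-k}=e^k\,\bE\prod_{e\in F}\bar w_e(\omega_1)+s^{-k}.
\]
The equality holds because the $2k$ original labels are independent of each other and of $\omega_1'$, while $\omega_1'$ has the same distribution as $\omega_1$. Summing over $F$, we see that $\Pi=\sum_F\prod_{e\in F}Y_e$ satisfies
\[
\bE\,\Pi\le e^kk^k/k!+1\le2e^{2k}.
\]
On the other hand, choosing the elements of $F$ one by one gives $k!\,\Pi\ge(\sum_eY_e-k)_+^k$, the sum being over the matching. If this sum exceeds $\Lambda k/3$, then $\Pi\ge(\Lambda/3-1)^k$. By the Markov inequality, $z$ is visible with probability at most $6e^{2k}(\Lambda/3-1)^{-k}\le e^{-4k}$.

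{\bf 2$^o$.} Suppose that $\tau\Phi v_z$ and $\tau\Phi v_{z'}$ lie in one ball of radius $\tau\sqrt s/4$. By (\ref{rip}), $\|v_z-v_{z'}\|_2^2\le s$. The two copies then share at least $s/2$ edges, and thus at least $s/3$ of their $2s/3$ vertices. Hence a fixed ball of this radius contains $\tau\Phi v_z$ with probability at most $2^{2s/3}b^{-s/3}\le e^{-s}$. The same is true for the ball centered at $\wh x(\xi_1)$. By (\ref{shift}) with $\Delta=\tau\Phi v_z$, $\ell=s/2$ and $\alpha=1$, the probability in question is at most $e^{-s/2}+e^{-s/16}\le1/16$. \qed

\subsection{Putting things together}\label{sec:tog}
{\bf Proof of Theorem \ref{thm:low}. 1$^o$.} Assume that an $M$-scheme with $M\le e^k$ has $\Risk_{1/4}<\tau\sqrt s/4$ for all good codes. Draw $Z$ at random. There is a string such that, with probability at least $2^{-M-1}$, $Z$ is good and is assigned this string. Fix it. We let the recovery procedure run with this string on the oracle of $Z$ even when $Z$ is not good, allowing it at most $M$ calls.

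We play $M+1$ rounds with fresh noise and fresh internal randomness. Initially no index is {\em exposed}. In a round, we take the first unexposed index $j$ and run the procedure on an observation stemming from $(x_*,\nu_*)=\tau(\Phi v_{z_j},v_{z_j})\in\cX\times\cN_Z$. Then we expose $j$ and the winners of all calls. Since $(M+1)^2\le D$, we never run out of indices. The round is a {\em success} if the error is at most $\tau\sqrt s/4$. By our assumption,
\begin{equation}\label{all}
\Prob\{\hbox{all rounds are successes}\}\ge2^{-M-1}(3/4)^{M+1}=(3/8)^{M+1}.
\end{equation}

{\bf 2$^o$.} Consider a round and condition on its past: the noises, the internal randomness, the winners (or their absence) at all calls, and the labelings with exposed indices. This determines all past queries, of which there are at most $M^2$. The only restriction on an unexposed $z_l$ is that it should not alter the outcome of a past call. This is a separate condition for every $l$, and it is met if $z_l$ is invisible at all past queries. By Lemma \ref{lem:hide} with constant $y(\cdot)$, the unexposed labelings are thus independent and uniform on sets of relative size at least $1-M^2e^{-4k}\ge1/2$.

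Let $j$ be the index of the round. Condition in addition on all $z_l$ with $l\ne j$, on the internal randomness of the round, and on its noise outside the first block. The density of $z_j$ w.r.t.\ the uniform distribution is still at most 2. Consider the auxiliary run, on the same observation, in which the oracle ignores the index $j$. Its queries and its output are fixed functions of $\omega_1$. The true run coincides with it unless $z_j$ is visible at one of the auxiliary queries. By Lemma \ref{lem:hide}, the conditional probability of success is at most
\[
2\,[Me^{-4k}+1/16]\le1/4 .
\]
Hence all rounds are successes with probability at most $(1/4)^{M+1}$, which contradicts (\ref{all}). So every such scheme has $\Risk_{1/4}\ge\tau\sqrt s/4$ for some good code.

{\bf 3$^o$.} Replace $N$ with a matrix of rank $m$ so close to it that $N\nu$ moves by at most $0.01$ when $\|\nu\|_1\le\sqrt\Lambda\,s$. The distributions of the observations move by at most $0.01$ in total variation. Therefore Lemma \ref{lem:mm} implies (i), and step 2$^o$ together with (\ref{par}) implies (ii). The polar of $N\cN_Z$ is $\{g:s\,\phi_Z([N^Tg]^2)\le1\}$. This is a basic ellitope with $J=n$, $\cR=\{r\ge0:s\,\phi_Z(r)\le1\}$, and $R_j=N_jN_j^T$, where $N_j$ are the columns of $N$. \qed

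Combining the theorem, for $k=\lceil C\ln(mI)\rceil$, with Proposition \ref{pro:scheme}, we get
\begin{corollary}
Let $\ln(mI)\le cm/\ln^6m$. There is a problem with $K=L=1$, $p\le m$ and $J\le m^7$ in which every $\frac18$-admissible $G$ with at most $I$ columns satisfies
\[
\mR[G]\ge\frac{c}{\ln m}\left(\frac m{\ln(mI)}\right)^{1/6}r_* .
\]
\end{corollary}
In particular, a polylogarithmic ratio of $\mR[G]$ to $r_*$ requires $\exp\{m/\mathrm{polylog}(m)\}$ contrasts in the worst case, as compared with $m$ contrasts under ellitopic nuisance.

To see that the upper and lower bounds match, take $k=\lceil\ln^2m\rceil$ with $m$ large. In the resulting family $d\le m+m^8$. By Theorem \ref{thm:up} and Proposition \ref{pro:scheme}, there is a scheme with $M\le Cm^{15}$ which is within the factor $Cm^{1/6}\ln^{3/2}m$ of $r_*$ on all its problems. By Theorem \ref{thm:low}, no scheme with $M\le m^{\ln m}$ is within the factor $cm^{1/6}\ln^{-4/3}m$ on all of them.

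\section{Illustration: $\ell_1$-bounded nuisance}\label{sec:l1}
The sets $\cN_Z$ have long descriptions. We now show that $\mR[G]$ suffers a polynomial loss even for the simplest co-ellitope. The example is built on the extremal vectors of the discrete uncertainty principle (cf.\ \cite{DS}).

Let $s=2^\ell$, $p=s^2$, $m=3p$, and index the coordinates of $\bR^p$ by the points of $\bF_2^{2\ell}$. Let $F$ be the Walsh--Hadamard matrix, which is symmetric and orthogonal with entries $\pm1/s$. Put $B=I_p$, $\|\cdot\|=\|\cdot\|_2$, and
\begin{gather*}
\cX=\{x:\|x\|_2\le\sqrt s\},\qquad\cN=\{\nu=[\nu_0;\nu_1;\nu_2]\in\bR^m:\|\nu\|_1\le2s\},\\
Ax+N\nu=\big[x+\nu_0/(100s);\ \sqrt m\,(x-\nu_1);\ \sqrt m\,(Fx-\nu_2)\big].
\end{gather*}
Here $N$ is diagonal, and the polar of $N\cN$ is a box.

\begin{proposition}\label{pro:l1}
In this problem $r_*\le Cm^{1/6}\sqrt{\ln m}$, while every $\frac18$-admissible $G$ with $I$ columns satisfies $\mR[G]\ge c\,m^{1/4}\,2^{-\sqrt{\log_2I}}$.
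\end{proposition}
{\bf Proof. 1$^o$.} Dropping $\nu_0$ changes the distribution of $\omega$ by at most $0.01$ in total variation, so we can use Lemma \ref{lem:two}. A point $x\in\cD$ is within distance 10 of both $\nu_1$ and $F\nu_2$, for some $\nu_1,\nu_2$ of $\ell_1$-norm at most $4s$. The vector $F\nu_2$ is a convex combination of the $2p$ columns of $\pm4sF$, whose entries are $\pm4$. By Maurey's sampling argument \cite{Pis} and the Hoeffding inequality, it is within $\ell_\infty$-distance $C\sqrt{\ln (m)/r}$ of an average of $r$ of these columns. Classify the points of $\cD$ by this average. For two points of one class, $\Delta=\nu_1-\nu_1'$ satisfies
\[
\|\Delta\|_2^2\le\Delta^TF(\nu_2-\nu_2')+40\|\Delta\|_2\le Cs\sqrt{\ln (m)/r}+40\|\Delta\|_2 .
\]
There are at most $(2p)^r$ classes. With $r=\lceil s^{2/3}\rceil$, Lemma \ref{lem:two} applies with $\varrho=Cs^{1/3}\sqrt{\ln m}$, which gives the bound on $r_*$.

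{\bf 2$^o$.} Let $W$ be the graph of a uniformly distributed affine map $\bF_2^\ell\to\bF_2^\ell$, and let $v$ be its indicator. Both $v$ and $Fv$ have $s$ nonzero entries, all of magnitude 1. So $x=v\in\cX$, $\nu=[0;v;Fv]\in\cN$, and $Ax+N\nu=[v;0;0]$.

Let $g\in\bR^p$, $\|g\|_2\le1$, so that $\|g\|_1\le s$. Given that $y_1,...,y_{j-1}\in W$, a point outside their affine hull belongs to $W$ with probability at most $1/s$. The hull is empty for $j=1$ and has at most $2^{j-2}$ points for $j\ge2$. By the Cauchy inequality,
\[
\sum_y|g_y|\,\Prob\{y\in W\,|\,y_1,...,y_{j-1}\in W\}\le2^{j/2}.
\]
Expanding the $k$-th power and summing over $y_k,...,y_1$ in turn, we get $\bE|g^Tv|^k\le2^{k(k+1)/4}$. Hence some realization of $v$ has $\|G^T[v;0;0]\|_\infty\le I^{1/k}2^{(k+1)/4}$. For $k=\max[1,\lceil2\sqrt{\log_2I}\,\rceil]$ this is at most $\gamma=2^{1/2+\sqrt{\log_2I}}$. The pair $(x,\nu)/\gamma$ is feasible in (\ref{mR}), so that $\mR[G]\ge\sqrt s/\gamma$. \qed

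\appendix
\section{A two-stage estimate}
\begin{lemma}\label{lem:two}
Let $B=I_p$, $\|\cdot\|=\|\cdot\|_2$, and $Ax+N\nu=[x;\sqrt m\,\Psi(x,\nu)]$ with linear $\Psi$. Suppose that for some $\varrho\ge1$ the set
\[
\cD=\{x:\ \exists\nu\in2\cN:\ \|\Psi(x,\nu)\|_2\le10\}
\]
can be split into at most $e^{\varrho^2}$ parts of diameter at most $\varrho$. Then there is an estimate with $\Risk_{0.1}\le C\varrho$.
\end{lemma}
{\bf Proof.} Write $\omega=[\omega_1;\omega_2]$ and $\xi=[\xi_1;\xi_2]$. Let $(x^0,\nu^0)$ minimize $\|\sqrt m\,\Psi(x,\nu)-\omega_2\|_2$ over $\cX\times\cN$. With probability at least $0.96$ we have $\|\xi_2\|_2\le5\sqrt m$, and then $x_*-x^0\in\cD$. Condition on such a $\xi_2$.

Select in advance one point in each part. Let $\wh\vartheta$ be the selected point closest to $\omega_1-x^0$; the estimate is $x^0+\wh\vartheta$. Let $\vartheta_*$ be the selected point of the part containing $x_*-x^0$. From $\|\omega_1-x^0-\wh\vartheta\|_2\le\|\omega_1-x^0-\vartheta_*\|_2$ we get
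\[
\|\wh\vartheta-\vartheta_*\|_2\le2\varrho+2\max_{\vartheta\ne\vartheta_*}\frac{|\xi_1^T(\vartheta-\vartheta_*)|}{\|\vartheta-\vartheta_*\|_2},
\]
the maximum being over the selected points. It involves at most $e^{\varrho^2}$ standard Gaussian variables, and so does not exceed $C\varrho$ with probability at least $0.96$. \qed

\end{document}
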